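# A Short Convergence Proof for Empirical Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An Empirical Gaussian process (GP) takes its mean and covariance from independent sample paths of an unknown process. The main theorem of Lin et al. (2026) says that it converges almost surely, in the space of continuous functions, to the GP closest to that process in KL divergence. We give a short proof that applies whenever a unique closest GP exists, or equivalently, whenever some GP has finite divergence. Tightness follows from rotation invariance and Jensen's inequality, without metric entropy or chaining. Some qualification is necessary, because the theorem is false as printed: we construct a process that meets its hypotheses and whose Empirical GPs escape to infinity. When the divergence is infinite, convergence is decided by a theorem of Ledoux, Talagrand and Zinn, for which we also give an elementary proof.

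## 1 Introduction

When many realizations of a random function $f$ are available, their sample mean $m_S$ and sample covariance $k_S$ define a GP prior. Lin et al. (2026) justify this construction in two propositions. Both assume that $f$ has continuous paths on a compact metric space $\mathcal X$ and that $\mathbb E\|f\|_\infty^2<\infty$. Write $\mathbb P$, $m$ and $k$ for the law, mean and covariance of $f$.

- **Claim A.** If $k$ is continuous and satisfies Dudley's entropy condition, then almost surely $\mathcal{GP}(m_S,k_S)$ converges weakly to $\mathcal{GP}(m,k)$. Their appendix specifies convergence in $C(\mathcal X)$.
- **Claim B.** If $k$ is strictly positive definite and $\mathbb P$ is absolutely continuous with respect to a GP, then $\lim_S\mathcal{GP}(m_S,k_S)=\arg\min_{\mathbb G}D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb G)$, where $\mathbb G$ ranges over GPs.

Convergence of the finite-dimensional marginals is just the law of large numbers. The difficulty is tightness, and the printed hypotheses do not imply it. The claims therefore cannot be proved as they stand. We prove each conclusion in every case in which it is true.

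This note contributes the following.

1. A short proof of the conclusion of Claim B, including convergence in $C(\mathcal X)$, under the necessary and sufficient condition that some GP has finite divergence. Neither Dudley's condition nor strict positive definiteness is used.
2. One counterexample to both printed claims.
3. An elementary proof of the known necessary and sufficient condition for the conclusion of Claim A.

## 2 Related Work

**Gaussian Multipliers.** The closest earlier result was obtained by Ledoux and Talagrand (1988) jointly with Zinn. A centered, square-integrable random element of a separable Banach space satisfies the central limit theorem (CLT) exactly when its normalized sums with Gaussian weights converge in law for almost every sample. Proposition 3 restates their theorem for Empirical GPs. The comparison of sums with and without weights in its proof is classical (Ledoux and Talagrand, 1986; 1991, Chapter 10).

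**Failure of the CLT.** Processes with continuous paths that violate the CLT go back to Strassen and Dudley (1969). Hahn (1977) determined which bounds on mean-square increments force the CLT in $C[0,1]$. Our counterexample is a variation on this known phenomenon.

**Moment Matching.** In finite dimensions, optimality of the Gaussian with matching moments is standard (Sanz-Alonso et al., 2018). So is the Pythagorean identity behind it (Csiszár and Matúš, 2003).

**Averaging and Symmetrization.** Lemma 2 adapts Hoeffding's (1963) averaging argument for U-statistics, with rotations in place of permutations. It then applies the usual change of measure from large deviation theory. Lemma 4 uses the double sample of Vapnik and Chervonenkis (1971). The weights in that lemma reflect the self-bounding property of conditional multiplier averages (Boucheron et al., 2003; see also Maillard and Saumard, 2026).

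## 3 Empirical Gaussian Processes

### 3.1 Preliminaries

Throughout, $(\mathcal X,\rho)$ is a compact metric space and $f$ is a random element of $C(\mathcal X)$ with $\mathbb E\|f\|_\infty^2<\infty$. Then $m$ and $k$ are continuous. Put $h=f-m$ and $\mathbb G_*=\mathcal{GP}(m,k)$. As in Sun et al. (2019) and Lin et al. (2026),
$$
D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb G)=\sup_{\mathbf X\subset\mathcal X\text{ finite}}D_{\mathrm{KL}}(\mathbb P_{\mathbf X}\,\|\,\mathbb G_{\mathbf X}),
$$
where the subscript denotes a marginal. Dudley's condition is $\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty$, where $N(\varepsilon)$ is the covering number of $\mathcal X$ for $d_k(x,x')=(\mathbb E|h(x)-h(x')|^2)^{1/2}$.

The main proof uses four textbook facts. Here $T$ is a countable set.

- **(F1)** Averages of i.i.d. integrable random elements of a separable Banach space converge almost surely in norm to their mean (Mourier, 1953).
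- **(F2)** A family of probability measures on a Polish space is relatively compact for weak convergence if and only if it is tight (Prokhorov, 1956).
- **(F3)** The relative entropy of two probability measures on $\mathbb R^T$ is the supremum of the relative entropies of their finite-dimensional marginals (Gray, 2011).
- **(F4)** A Gaussian measure on $\mathbb R^T$ gives every Borel linear subspace mass $0$ or $1$ (Bogachev, 1998, §2.5).

Fact (F4) serves only to show that $\mathbb G_*$ has continuous paths.

### 3.2 Function-Space View

Let $f_1,f_2,\dots$ be independent copies of $f$, put $h_i=f_i-m$, and define
$$
m_S=\frac1S\sum_{i\le S}f_i,\qquad k_S=\frac1S\sum_{i\le S}(f_i-m_S)\otimes(f_i-m_S),\qquad \mathbb G_S=\mathcal{GP}(m_S,k_S).
$$
Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, independent of the paths. We write $\Pr_\xi$ and $\mathbb E_\xi$ when the paths are held fixed. Set
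$$
W_S=S^{-1/2}\sum_{i\le S}\xi_ih_i,\qquad \zeta_S=S^{-1/2}\sum_{i\le S}\xi_i .
$$
Under $\Pr_\xi$, the function
$$
g_S=m_S+S^{-1/2}\sum_{i\le S}\xi_i(f_i-m_S)=m+W_S+(1-\zeta_S)(m_S-m)\tag{1}
$$
has law $\mathbb G_S$. The main text of Lin et al. centers $k_S$ at $m$ instead of $m_S$. That version is covered by deleting $\zeta_S$ from the last expression.

### 3.3 Theoretical Results

We state the results here and prove them in Appendix A. The symbol $\rightharpoonup$ denotes weak convergence in $C(\mathcal X)$.

**Proposition 1 (main theorem).** *Suppose that $D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb G)<\infty$ for some GP $\mathbb G$. Then $\mathbb G_*$ has continuous paths and is the unique GP minimizing this divergence. Moreover, almost surely $\mathbb G_S\rightharpoonup\mathbb G_*$.*

If the hypothesis fails, all GPs tie at $+\infty$, and the arg min does not single out a process. Thus Proposition 1 covers every case in which the equation in Claim B holds. Absolute continuity cannot replace the hypothesis.

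**Proposition 2.** *There is a process $f$ on $[0,1]$, satisfying the standing assumptions, with the following properties.*

1. *Its covariance is continuous, strictly positive definite, and satisfies Dudley's condition.*
2. *Its law is equivalent to that of a GP.*
3. *Almost surely, $\mathbb G_S\{g:\|g\|_\infty\le M\}\to0$ for every $M$.*
4. *$D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb G)=\infty$ for every GP $\mathbb G$.*

Convergence can still occur at infinite divergence, and the next result says exactly when.

**Proposition 3 (Ledoux, Talagrand and Zinn).** *Almost surely $\mathbb G_S\rightharpoonup\mathbb G_*$ if and only if $S^{-1/2}\sum_{i\le S}h_i$ converges in law in $C(\mathcal X)$.*

Claims A and B also have a weaker reading, in which convergence refers only to finite-dimensional marginals and the limit need only be one of the minimizers. Lemmas 1 and 3 prove that reading under the standing assumptions alone.

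### 3.4 Relation to Similar Approaches

Lin et al. infer a uniform bound on entropy integrals from the uniform convergence $d_{k_S}\to d_k$. That convergence compares covering numbers only at scales above $\|d_{k_S}-d_k\|_\infty$, and Proposition 2 exploits the smaller scales. Their uniqueness argument also passes a strict inequality through a supremum. Lemma 3 replaces this step by an identity. We retain their use of (F1) and (F2).

The convergence in Proposition 1 could be assembled from deeper results. The Gaussian transport inequality (Feyel and Üstünel, 2004) writes $h$ as a Gaussian element plus a square-integrable element of the Cameron–Martin space. This yields the CLT, after which the Ledoux–Talagrand–Zinn theorem applies. Lemma 2 replaces that whole chain by one exponential moment bound.

The earlier proofs of Proposition 3 that we know use truncation together with martingale estimates or isoperimetry for product measures (Ledoux and Talagrand, 1988; 1991, Chapter 10; van der Vaart and Wellner, 1996, §2.9). Lemma 4 needs only the fourth moment of a scalar sum with random signs.

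## 4 Conclusion

Whenever a unique closest GP exists, the Empirical GP converges to it. Under a Gaussian law, rotation invariance makes it exponentially unlikely that much mass escapes a large compact set. Finite divergence transfers this fact to the true law. In general, convergence is equivalent to the CLT, which Dudley's condition on the covariance does not ensure.

**Limitations and Future Work.** The results concern independent, fully observed paths and give no rates. They do not address overlapping windows or the EM estimator of Lin et al.

## A Theory

### A.1 Function-Space View

This subsection contains the entire proof of the main theorem. We first reduce convergence to tightness.

**Lemma 1.** *Almost surely, $m_S\to m$ and $k_S\to k$ uniformly, and the finite-dimensional marginals of $\mathbb G_S$ converge to those of $\mathbb G_*$. On this event, $\mathbb G_S\rightharpoonup\mathbb G_*$ if and only if $(W_S)$ is tight under $\Pr_\xi$.*

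*Proof.* Apply (F1) to $f$ and to $f\otimes f$. This gives the uniform limits, and Gaussian marginals converge when their parameters do. The last term of (1) tends to zero in $\Pr_\xi$-probability, so $g_S$ and $m+W_S$ have the same weak limits along any subsequence. Every such limit has the marginals of $\mathbb G_*$, which determine it. Now apply (F2). ∎

The next lemma is the key step.

**Lemma 2.** *Suppose that the law of $h$ has finite relative entropy $D$ with respect to a centered Gaussian measure $Q$ on $C(\mathcal X)$. Then almost surely $(W_S)$ is tight under $\Pr_\xi$.*

*Proof.* For fixed paths, let $\nu_S$ be the law of $\sum_{i\le S}\theta_ih_i$, where $\theta$ is uniform on the unit sphere of $\mathbb R^S$. Fix an integer $\lambda\ge1$ and a compact set $K\subset C(\mathcal X)$ with $Q(K^c)\le e^{-\lambda}$.

Let $U$ be a Haar-distributed orthogonal $S\times S$ matrix. Each of its rows is uniform on the sphere, so
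$$
S\,\nu_S(K^c)=\mathbb E_U\sum_{j\le S}\mathbf 1\Big\{\sum_{i\le S}U_{ji}h_i\notin K\Big\}.
$$
If $(h_1,\dots,h_S)$ has law $Q^{\otimes S}$, then so does its image under any fixed orthogonal matrix. Jensen's inequality in $U$ therefore gives
$$
\int e^{\lambda S\nu_S(K^c)}\,dQ^{\otimes S}\le\big(1+e^\lambda Q(K^c)\big)^S\le2^S .
$$

Let $L$ be the density of the law of $h$ with respect to $Q$. Under the true law of the paths, the last bound implies
$$
\mathbb E\sum_{S\ge1}\frac{e^{\lambda S\nu_S(K^c)}}{e^S\prod_{i\le S}L(h_i)}\le\sum_{S\ge1}(2/e)^S<\infty .
$$
Almost surely, the terms of the random series are eventually below $1$. Taking logarithms and using the scalar law of large numbers, we get
$$
\limsup_{S}\nu_S(K^c)\le\frac1\lambda\Big(1+\lim_S\frac1S\sum_{i\le S}\log L(h_i)\Big)=\frac{1+D}{\lambda}.
$$
Almost surely this holds for all $\lambda$ at once, each with its own $K$. Every individual $\nu_S$ has compact support, so $(\nu_S)$ is tight.

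Finally, write $\xi=(\xi_1,\dots,\xi_S)$ and take $\theta=\xi/|\xi|$. Then $W_S=(|\xi|/\sqrt S)\sum_i\theta_ih_i$. The scalar factor has second moment $1$, so $(W_S)$ is tight as well. ∎

It remains to identify the minimizer.

**Lemma 3.** *For every GP $\mathbb G$, the following identity holds in $[0,\infty]$:*
$$
D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb G)=D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb G_*)+D_{\mathrm{KL}}(\mathbb G_*\,\|\,\mathbb G).
$$

*Proof.* Let $P,G_*,G$ be the marginals on a finite set $\mathbf X$. The measures $P$ and $G_*$ have the same first two moments. In particular, the same affine subspaces have full measure for both.

If the affine supports of $G$ and $G_*$ differ, neither $P$ nor $G_*$ is absolutely continuous with respect to $G$. Both sides of the identity on $\mathbf X$ are then infinite. If the supports agree, $q=\log(dG_*/dG)$ is a polynomial of degree at most two on the common support. Hence
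$$
D_{\mathrm{KL}}(P\,\|\,G)=D_{\mathrm{KL}}(P\,\|\,G_*)+\int q\,dP,\qquad \int q\,dP=\int q\,dG_*=D_{\mathrm{KL}}(G_*\,\|\,G).
$$
All three divergences increase with $\mathbf X$, and any two finite sets lie in a third. The identity therefore passes to the suprema. ∎

**Proof of Proposition 1.** Lemma 3 shows that $D=D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb G_*)$ is finite. Since $D_{\mathrm{KL}}(\mathbb G_*\,\|\,\mathbb G)>0$ for $\mathbb G\ne\mathbb G_*$, it also shows that $\mathbb G_*$ is the unique minimizer.

Let $T\subset\mathcal X$ be countable and dense, and let $Q$ be the law of $\mathcal{GP}(0,k)$ on $\mathbb R^T$. By (F3), the law of $h|_T$ has relative entropy $D$ with respect to $Q$, so it is absolutely continuous. The uniformly continuous functions on $T$ form a Borel linear subspace that contains $h|_T$. This subspace thus has positive $Q$-measure, and by (F4) it has full measure.

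Extension by continuity identifies this subspace with $C(\mathcal X)$ as a measurable space. As $k$ is continuous, $Q$ becomes a centered Gaussian measure on $C(\mathcal X)$ with covariance $k$. Its translate by $m$ is $\mathbb G_*$. Lemmas 2 and 1 now give the convergence. ∎

**Corollary 1.** *Suppose that almost surely $\mathbb G_S\rightharpoonup\mathbb G_*$. Fix observations $\mathbf y$ on a finite set $\mathbf X$, with Gaussian noise variance $\sigma^2\ge0$ such that $k(\mathbf X,\mathbf X)+\sigma^2I$ is invertible. Then the posteriors also converge weakly in $C(\mathcal X)$, almost surely.*

*Proof.* Let $\mathbf z$ be an independent standard normal vector. For large $S$, the posterior is the law of
$$
g_S+k_S(\cdot,\mathbf X)\big(k_S(\mathbf X,\mathbf X)+\sigma^2I\big)^{-1}\big(\mathbf y-g_S(\mathbf X)-\sigma\mathbf z\big).
$$
Apply the uniform convergence $k_S\to k$ and Slutsky's lemma. ∎

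### A.2 Counterexample

**Proof of Proposition 2.** For $r\ge1$, divide $[2^{-r},2^{1-r}]$ into $n_r=2^{r^2+r}$ equal intervals. Let $\phi_{rj}$ be the symmetric tent function of height $1$ whose base is the $j$th interval. Take the following objects, all independent:

- variables $b_{rj}$ equal to $1$ and to $-1$ with probability $2^{-r}$ each, and to $0$ otherwise;
- a positive integer $R$ with $\Pr(R\ge r)=r^{-1/4}$;
- the process $v(x)=B(1+x)$, where $B$ is a standard Brownian motion.

Define
$$
u=\sum_{r\le R}\sum_{j\le n_r}b_{rj}\phi_{rj},\qquad f=u+v .
$$
The function $u$ is continuous and piecewise linear with finitely many pieces, and $|u|\le1$. Hence the standing assumptions hold, with $m=0$.

**1. The covariance.** We have $k(x,x')=\mathbb E[u(x)u(x')]+1+\min(x,x')$. This is continuous. It is strictly positive definite because $1+\min(x,x')$ is.

For $x\le2^{-r}$ we have $\mathbb E u(x)^2\le2^{-r}$ and $u(0)=0$, so $d_k(x,0)^2\le2^{1-r}$. On $[2^{-r},1]$, every path of $u$ is Lipschitz with constant $\Lambda_r=2^{r+1}n_r$. Points of this interval at distance at most $2^{-r}/\Lambda_r$ therefore also satisfy $d_k^2\le2^{1-r}$. It follows that
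$$
\log N\big(2^{(1-r)/2}\big)\le\log(1+2^r\Lambda_r)=O(r^2).
$$
Since $\sum_r r2^{-r/2}<\infty$, Dudley's condition holds.

**2. Equivalence.** By the Cameron–Martin theorem (Bogachev, 1998, §2.4), translating $v$ by an absolutely continuous function with square-integrable derivative preserves the null sets of its law. Conditioning on $u$ shows that $f$ and $v$ have equivalent laws.

**3. Escape of mass.** Let $u_i,v_i,R_i,b^{(i)}_{rj}$ be the ingredients of $f_i$. The $n_S$ vectors $(b^{(i)}_{Sj})_{i\le S}$, indexed by $j$, are independent. Each equals a prescribed element of $\{-1,1\}^S$ with probability $2^{-S^2}$. The probability that some sign pattern is missing among them is at most
$$
2^S\big(1-2^{-S^2}\big)^{n_S}\le2^Se^{-2^S}.
$$
The size of $I_S=\{i\le S:R_i\ge S\}$ is binomial with mean $S^{3/4}$. By Chernoff's bound, it is below half its mean with probability at most $\exp(-S^{3/4}/8)$.

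Both bounds are summable. Almost surely, for all large $S$, every sign pattern occurs and $|I_S|\ge S^{3/4}/2$. Evaluating at the peak of a tent $\phi_{Sj}$ whose pattern is $(\operatorname{sign}\xi_i)_{i\le S}$ gives
$$
\Big\|S^{-1/2}\sum_{i\le S}\xi_iu_i\Big\|_\infty\ge S^{-1/2}\sum_{i\in I_S}|\xi_i| .
$$
Under $\Pr_\xi$, the right side has mean at least $S^{1/4}/\sqrt{2\pi}$ and variance at most $1$. It thus tends to infinity in probability.

The remaining part $S^{-1/2}\sum_i\xi_iv_i$ of $W_S$ is almost surely tight, by Lemma 2 with $D=0$. By (1), $\|g_S\|_\infty\to\infty$ in $\Pr_\xi$-probability.

**4. The divergences.** A GP with finite divergence would force weak convergence by Proposition 1, contradicting part 3. ∎

### A.3 Processes with Infinite Divergence

No assumption on the divergence is made in this subsection. The following lemma turns a bound in expectation into an almost sure bound.

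**Lemma 4.** *Let $\|\cdot\|$ be a continuous seminorm on $C(\mathcal X)$, and put $Z_n=\mathbb E_\xi\|\sum_{i\le n}\xi_ih_i\|$. For all $n\ge1$ and $t>0$,*
$$
\Pr(Z_n\le t)\,\Pr(Z_n>4t)\le2n\,\mathbb E\min\{1,\|h\|^3/t^3\}.\tag{2}
$$
*Consequently, if $c>0$ and $\mathbb EZ_n\le c\sqrt n$ for all $n$, then almost surely $\limsup_nZ_n/\sqrt n\le12c$.*

*Proof.* Fix $h_1,\dots,h_{2n}$ with $Z:=Z_{2n}>4t$. The seminorm $\Psi(a)=\mathbb E_\xi\|\sum_ia_i\xi_ih_i\|$ on $\mathbb R^{2n}$ is invariant under sign changes of the coordinates. By the Hahn–Banach theorem, there is a vector $w$ with $\sum_iw_i=Z$ and $\langle w,a\rangle\le\Psi(a)$ for all $a$. Testing at $a=\mathbf 1-2e_i$ and $a=e_i$ gives $0\le w_i\le\|h_i\|$.

Form a set $I$ by choosing one index from each pair $\{i,n+i\}$, using independent fair signs $\epsilon_i$. Then
$$
\Psi(\mathbf 1_I)\ge\sum_{i\in I}w_i=\frac{Z+\Delta}2,\qquad \Delta=\sum_{i\le n}\epsilon_i(w_i-w_{n+i}).
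$$
Expanding the fourth power and applying Cauchy–Schwarz gives $\mathbb E_\epsilon\Delta^4\le3(\sum_iw_i^2)^2\le3Z\sum_iw_i^3$. The event $\Psi(\mathbf 1_I)\le t$ forces $|\Delta|\ge Z/2$, so
$$
\Pr\nolimits_\epsilon\big(\Psi(\mathbf 1_I)\le t\big)\le\min\Big\{1,\frac{48}{Z^3}\sum_{i\le2n}\|h_i\|^3\Big\}\le\sum_{i\le2n}\min\{1,\|h_i\|^3/t^3\}.
$$

Now average over the paths. Swapping within pairs preserves their joint law and the value of $Z_{2n}$. Hence the right side of (2) bounds $\Pr(Z_n\le t,\ Z_{2n}>4t)$. By Jensen's inequality, deleting summands cannot increase $\mathbb E_\xi\|\sum_i\xi_ih_i\|$. Thus $Z_{2n}$ dominates the independent copy of $Z_n$ built from $h_{n+1},\dots,h_{2n}$, and (2) follows.

For the second assertion, take $t=2c\sqrt n$, so that $\Pr(Z_n\le t)\ge1/2$. Put $y=\|h\|/(2c)$. Summing (2) over powers of two, and splitting the geometric sums at $n=y^2$, gives
$$
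\sum_{n=2^j}\Pr(Z_n>8c\sqrt n)\le4\,\mathbb E\sum_{n=2^j}\min\{n,y^3/\sqrt n\}\le24\,\mathbb Ey^2<\infty .
$$
The Borel–Cantelli lemma and the monotonicity of $Z_n$ yield $\limsup_nZ_n/\sqrt n\le8\sqrt2\,c\le12c$. ∎

The remaining steps are classical, and we include them for completeness. Consider the seminorms
$$
\omega_\delta(g)=\sup_{\rho(x,x')\le\delta}|g(x)-g(x')| .
$$
By the Arzelà–Ascoli criterion, a sequence $(Y_n)$ in $C(\mathcal X)$ with convergent marginals is tight if $\lim_{\delta\to0}\limsup_n\mathbb E\,\omega_\delta(Y_n)=0$. Conversely, tightness implies $\lim_{\delta\to0}\sup_n\Pr(\omega_\delta(Y_n)>\varepsilon)=0$ for every $\varepsilon>0$.

**Lemma 5.** *Let $\eta_i$ be i.i.d. symmetric random elements of $C(\mathcal X)$. If $Y_n=n^{-1/2}\sum_{i\le n}\eta_i$ is tight, then $\sup_n\mathbb E\,\omega_\delta(Y_n)\to0$ as $\delta\to0$.*

*Proof.* Given $\varepsilon>0$, choose $\delta$ with $\Pr(\omega_\delta(Y_n)>\varepsilon)\le1/4$ for all $n$. Lévy's inequality states that $\Pr(\max_j\|V_j\|>s)\le2\Pr(\|\sum_jV_j\|>s)$ for independent symmetric $V_j$ and any continuous seminorm (Ledoux and Talagrand, 1991, Chapter 2). Apply it to $\sqrt r\,Y_{nr}$, which is a sum of $r$ independent copies of $Y_n$.

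For $p=\Pr(\omega_\delta(Y_n)>\varepsilon\sqrt r)$ we obtain $(1-p)^r\ge1/2$, and so $p\le1/r$. Taking $r=\ell^2$ gives $\mathbb E\,\omega_\delta(Y_n)\le\varepsilon(1+\sum_{\ell\ge1}\ell^{-2})\le3\varepsilon$. ∎

**Proof of Proposition 3.** Put $c_\delta=\sup_S\mathbb E\,\omega_\delta(W_S)$, with the expectation taken over both paths and weights.

Suppose that the CLT holds. Let $\eta_i=h_i-h_i'$, where $(h_i')$ is an independent copy of $(h_i)$. Lemma 5 gives $\mathbb E\,\omega_\delta(\sum_{i\le n}\eta_i)\le a_\delta\sqrt n$ for all $n$, with $a_\delta\to0$. By Jensen's inequality, symmetry, and $|\xi_i|=\int_0^\infty\mathbf 1\{|\xi_i|>s\}\,ds$,
$$
\begin{aligned}
\mathbb E\,\omega_\delta\Big(\sum_{i\le S}\xi_ih_i\Big)
&\le\mathbb E\,\omega_\delta\Big(\sum_{i\le S}|\xi_i|\eta_i\Big)
\le a_\delta\int_0^\infty\mathbb E\sqrt{\#\{i\le S:|\xi_i|>s\}}\;ds\\
&\le a_\delta\sqrt S\int_0^\infty\sqrt{\Pr(|\xi_1|>s)}\;ds .
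\end{aligned}
$$
The last integral is finite, so $c_\delta\to0$. Apply Lemma 4 to $\omega_\delta$ along a sequence $\delta\to0$. Almost surely, $\lim_\delta\limsup_S\mathbb E_\xi\,\omega_\delta(W_S)=0$. Hence $(W_S)$ is tight under $\Pr_\xi$, and Lemma 1 gives $\mathbb G_S\rightharpoonup\mathbb G_*$.

Conversely, suppose that almost surely $\mathbb G_S\rightharpoonup\mathbb G_*$. By (1) and bounded convergence, $W_S$ converges under the joint law of paths and weights. Lemma 5 with $\eta_i=\xi_ih_i$ gives $c_\delta\to0$. Symmetrization with $\epsilon_i=\operatorname{sign}\xi_i$, followed by Jensen's inequality in the $|\xi_i|$, yields
$$
\mathbb E\,\omega_\delta\Big(S^{-1/2}\sum_{i\le S}h_i\Big)\le2\,\mathbb E\,\omega_\delta\Big(S^{-1/2}\sum_{i\le S}\epsilon_ih_i\Big)\le\sqrt{2\pi}\,c_\delta .
$$
The marginals of the normalized sums converge by the finite-dimensional CLT, and this bound makes the sums tight. They therefore converge in law in $C(\mathcal X)$. ∎
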